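\documentclass{llncs}

\usepackage{amsmath,amssymb}

\newcommand{\Lbls}{\mathit{Lbls}}
\newcommand{\MCS}{\mathsf{MCS}}
\newcommand{\e}{\mathsf{E}}
\newcommand{\sve}{\mathsf{ve}}
\newcommand{\sbve}{\mathsf{bve}}
\newcommand{\ssub}{\mathsf{sub}}
\newcommand{\sssr}{\mathsf{ssr}}

\title{A Short Soundness Proof for MaxSAT Preprocessing,\\ Given the Correction Set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
Belov, Morgado and Marques-Silva showed that bounded variable elimination, subsumption elimination and self-subsuming resolution are sound for MaxSAT on weighted labelled CNF formulas. Their proof shows, separately for each operation, that the minimal correction sets are preserved.
We give one short argument for all three operations, which uses only the definitions. It keeps the set of removed labels fixed, and repairs the assignment by flipping at most one variable. The preservation of minimal correction sets then follows as a corollary.
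As in the original proof, undoing a variable elimination uses the correction set that accompanies the solution. We show that polynomial-time reconstruction from the formula and the assignment alone is impossible unless $\mathrm{P}=\mathrm{NP}$.
\end{abstract}

\section{Introduction}\label{s:intro}

Bounded variable elimination, subsumption elimination and self-subsuming resolution are standard ways to simplify a SAT instance~\cite{EB05}. Applied naively to a MaxSAT instance, they can change its optimal solutions. Belov, Morgado and Marques-Silva~\cite{BMM13} overcame this by moving the weights from clauses to \emph{labels}, which resolvents inherit from their premises. Their main theorem \cite[Thm.~2]{BMM13} says that the labelled versions of the three operations are sound: an optimal solution of the simplified formula can be turned efficiently into one of the input formula.

The proof in~\cite{BMM13} rests on three propositions, one per operation, stating that minimal correction sets (MCSes) are preserved. For variable elimination it imports a commutation lemma~\cite{BJM13}, the correctness of unlabelled elimination, and a reconstruction procedure~\cite{JB10}. For subsumption, the longest case, it tracks the labels that vanish from the formula.
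Later work justifies preprocessing by general redundancy rules for formulas with blocking variables \cite{BJ19,IBJ22,IOT24}; see also~\cite{BBBL25}. To obtain the theorem that way, one encodes the labels as variables, simulates each operation by a sequence of rule applications, and appeals to the soundness of the rules.

This paper has two aims. The first is a direct proof of the theorem (Section~\ref{s:main}). We let a correction set contain arbitrary labels, present in the formula or not, and never change it. Vanishing labels then need no attention, and minimality plays no part in the analysis of the operations. What remains is to look at one violated clause and one resolvent. No encoding, redundancy rule or external result is used.
The second aim is to make explicit what reconstruction needs as input (Section~\ref{s:limits}). For variable elimination, both the original proof and ours use the MCS that belongs to the solution, although the definition of soundness in~\cite{BMM13} does not list it as an argument. We show that it cannot be omitted unless $\mathrm{P}=\mathrm{NP}$. We also give a short proof of the companion result of~\cite{BMM13} on monotone clause elimination with efficient model reconstruction.

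The ingredients of the proof are known, and the simplification lies in how they are combined. An assignment paired with a set of labels amounts to an assignment to ordinary and selector variables, as in \cite[Sect.~4.1]{BMM13} and in the objective-centric view of \cite{BJ19,IOT24}. Suda~\cite{Suda13} likewise treats labelled clauses for LTL with the interpretation of the labels fixed. The resolvent argument goes back to Davis and Putnam~\cite{DP60}. Repair by a single flip is the usual argument for blocked clauses \cite{Kul99,JB10}, and is used for MaxSAT in \cite[Prop.~3.5]{BBBL25}.

\section{Preliminaries}\label{s:prelim}

Clauses are sets of literals. Assignments are total on the variables of the input formula; a variable that disappears in preprocessing gets an arbitrary value. We write $\tau^x$ for the assignment $\tau$ with the value of $x$ flipped. A \emph{weighted CNF (WCNF)} formula consists of hard clauses and positively weighted soft clauses. Its \emph{MaxSAT solutions} are the models of the hard clauses that minimize the total weight of the falsified soft clauses.

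\subsubsection{Labelled CNFs}
We follow \cite{BM12,BMM13}. A \emph{labelled clause} $C^L$ is a clause $C$ with a finite set $L$ of labels. A \emph{labelled CNF (LCNF)} formula $\Phi$ is a finite set of labelled clauses, and $\Lbls(\Phi)$ is the set of labels occurring in it. Satisfaction ignores labels. We put $\Phi|_M=\{C^L\in\Phi \mid L\subseteq M\}$, and assume that $\Phi|_\emptyset$ is satisfiable. Every label has a positive integer weight, and the \emph{cost} $w(R)$ of a finite set $R$ of labels is their total weight.

A \emph{correction set} of $\Phi$ is a set $R\subseteq\Lbls(\Phi)$ such that $\Phi|_{\Lbls(\Phi)\setminus R}$ is satisfiable. The inclusion-minimal ones are the \emph{MCSes}, and they form the set $\MCS(\Phi)$. A \emph{MaxSAT solution} of $\Phi$ is a model $\tau$ of $\Phi|_{\Lbls(\Phi)\setminus R}$ for some minimum-cost MCS $R$. We call such an $R$ a \emph{witness} for $\tau$.

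\subsubsection{Preprocessing operations}
The \emph{resolvent} on $x$ of $(x\lor A)^K$ and $(\neg x\lor B)^L$ is $(A\lor B)^{K\cup L}$. A clause $C^K$ \emph{subsumes} $D^L$ if $C\subseteq D$ and $K\subseteq L$; in particular, every clause subsumes itself. The three atomic operations on $\Phi$ are as follows.
\begin{itemize}
\item \emph{Bounded variable elimination} ($\sbve$). Let $\sve(\Phi,x)$ consist of the clauses of $\Phi$ in which the variable $x$ does not occur, and of all non-tautological resolvents on $x$ of clauses of $\Phi$. Then $\sbve(\Phi,x)$ is $\sve(\Phi,x)$ if this has fewer clauses than $\Phi$, and is $\Phi$ otherwise.
\item \emph{Subsumption elimination} ($\ssub$) deletes a clause that is subsumed by another clause of $\Phi$.
\item \emph{Self-subsuming resolution} ($\sssr$) takes clauses $(\ell\lor A)^K$ and $(\neg\ell\lor B)^L$ of $\Phi$ with $A\subseteq B$ and $K\subseteq L$. It replaces the second by their resolvent $B^L$, which subsumes it.
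\end{itemize}

\section{SAT preprocessing and MaxSAT}\label{s:premax}

\begin{definition}\label{def:sound}
A preprocessing technique is \emph{sound for MaxSAT} if a MaxSAT solution of the input formula can be computed in polynomial time from that formula, the step performed, and any MaxSAT solution of the output formula. For LCNF formulas, solutions are given and returned with a witness.
\end{definition}

This is \cite[Def.~1]{BMM13}, with the inputs used by the proofs in that paper written out. In particular, the proof of \cite[Thm.~2]{BMM13} takes a witness $R$ and finds the value of the eliminated variable from the formula $\Phi|_{\Lbls(\Phi)\setminus R}$.

\subsection{Monotone clause elimination}\label{s:mon}

We first deal with the unlabelled case, on which the main theorem does not depend. A \emph{clause elimination procedure} $\e$ maps each CNF formula $G$ to an equisatisfiable $\e(G)\subseteq G$. It is \emph{monotone} if $G'\subseteq G$ implies $\e(G')\subseteq\e(G)$.

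\begin{proposition}[{\cite[Cor.~1]{BMM13}}]\label{pr:mon}
Let $\e$ be monotone, and let $\alpha$ be a polynomial-time function such that $\alpha(G,\tau)$ is a model of $G$ whenever $\tau$ is a model of $\e(G)$. Then $\e$ is sound for MaxSAT on WCNF formulas.
\end{proposition}
\begin{proof}
Let $\tau$ be a MaxSAT solution of $\e(F)$, and let $R$ be the set of clauses of $\e(F)$ that it falsifies, all of which are soft. The formula $\e(F\setminus R)$ is contained in $\e(F)$ and disjoint from $R$, so $\tau$ satisfies it. Hence $\alpha(F\setminus R,\tau)$ satisfies $F\setminus R$, and its cost in $F$ is at most the optimum of $\e(F)$. As $\e(F)\subseteq F$, it is optimal for $F$.\qed
\end{proof}

\subsection{Resolution and subsumption}\label{s:main}

\subsubsection{Feasible pairs}
A \emph{pair} $(\tau,R)$ consists of an assignment and any finite set of labels. It \emph{violates} $C^L$ if $\tau$ falsifies $C$ and $R\cap L=\emptyset$. It is \emph{feasible} for $\Phi$ if it violates no clause of $\Phi$, and \emph{optimal} if it has the least cost $w(R)$ among the feasible pairs.

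The optimal pairs are exactly the MaxSAT solutions with their witnesses. Indeed, feasibility says that $\tau$ satisfies $\Phi|_{\Lbls(\Phi)\setminus R}$, so the sets $R$ that occur in feasible pairs are the finite supersets of MCSes. Weights are positive, so the cheapest of these sets are the minimum-cost MCSes.

\begin{proposition}\label{pr:flip}
Let $\Phi'$ result from $\Phi$ by one application of $\sbve$, $\ssub$ or $\sssr$.
\begin{enumerate}
\item[(a)] Every pair feasible for $\Phi$ is feasible for $\Phi'$.
\item[(b)] If $(\tau,R)$ is feasible for $\Phi'$ but not for $\Phi$, then the step eliminated a variable $x$, and $(\tau^x,R)$ is feasible for $\Phi$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Every new clause is a resolvent $(A\lor B)^{K\cup L}$ of clauses $(x\lor A)^K$ and $(\neg x\lor B)^L$ of $\Phi$. A pair that violates it also violates the first premise if $x$ is false, and the second if $x$ is true.

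(b) Let $(\tau,R)$ violate $C^K\in\Phi$. It then violates every clause that subsumes $C^K$, so $\Phi'$ has no such clause. Thus $C^K$ was deleted, and not by $\ssub$ or $\sssr$. Hence $\Phi'=\sve(\Phi,x)$ for a variable $x$ that occurs in $C$.

Suppose that $(\tau^x,R)$ violates some $D^L\in\Phi$. Then $x$ occurs in $D$ too, for otherwise $D^L$ would be a clause of $\Phi'$ violated by $(\tau,R)$. Let $\ell\in\{x,\neg x\}$ be the literal that is false under $\tau$. Since $\tau$ falsifies $C$ and $\tau^x$ falsifies $D$, we have $C=(\ell\lor A)$ and $D=(\neg\ell\lor B)$, where $A$ and $B$ do not mention $x$ and are false under $\tau$. So $A\lor B$ is not a tautology, and $(A\lor B)^{K\cup L}$ is a clause of $\Phi'$. As $R$ is disjoint from $K$ and $L$, the pair $(\tau,R)$ violates it, a contradiction.\qed
\end{proof}

\subsubsection{Soundness}

\begin{theorem}[{\cite[Thm.~2]{BMM13}}]\label{th:main}
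On weighted LCNF formulas, $\sbve$, $\ssub$ and $\sssr$ are sound for MaxSAT in the sense of Definition~\ref{def:sound}. Reconstruction keeps the witness, flips at most the eliminated variable, and takes linear time. For $\ssub$ and $\sssr$ it is the identity, and needs no witness.
\end{theorem}
\begin{proof}
Let the step take $\Phi$ to $\Phi'$, and let $(\tau,R)$ be optimal for $\Phi'$. Scan the deleted clauses once, and flip the eliminated variable if $(\tau,R)$ violates one of them. By Proposition~\ref{pr:flip}(b) this can happen only for $\sbve$, and the resulting pair is feasible for $\Phi$. By Proposition~\ref{pr:flip}(a) no pair feasible for $\Phi$ is cheaper.\qed
\end{proof}

A sequence of steps is undone in reverse order, with the same $R$ throughout. The statements from which \cite{BMM13} derives the theorem now follow at once.

\begin{corollary}[{\cite[Props.~2--4]{BMM13}}]
If $\Phi'$ results from $\Phi$ by $\sbve$, $\ssub$ or $\sssr$, then $\MCS(\Phi')=\MCS(\Phi)$.
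\end{corollary}
\begin{proof}
By Proposition~\ref{pr:flip}, the same sets $R$ occur in the feasible pairs of $\Phi$ and of $\Phi'$. The MCSes are the inclusion-minimal ones among them.\qed
\end{proof}

\begin{example}
Let $\Phi=\{(x\lor y)^{\{1\}},(\neg x)^{\{2\}},(\neg x\lor\neg y)^{\{3\}},(\neg y)^\emptyset\}$, where label $1$ has weight $2$ and the other labels have weight $1$. Eliminating $x$ gives $\Phi'=\{(y)^{\{1,2\}},(\neg y)^\emptyset\}$. The assignment $x=y=0$ with $R=\{2\}$ is optimal for $\Phi'$. It violates the deleted clause $(x\lor y)^{\{1\}}$, and flipping $x$ gives an optimal pair for $\Phi$.

Label $3$ has vanished here. So the equality $\Lbls(\Phi')=\Lbls(\Phi)$, which the proof of \cite[Prop.~2]{BMM13} uses, can fail. The argument above does not need it.
\end{example}

\section{Limits of reconstruction}\label{s:limits}

This section explains the hypotheses of the results above. It is not used in their proofs.

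\subsection{Reconstruction without the witness}

A witness is normally at hand. For instance, the reduction of \cite[Sect.~4.1]{BMM13} solves an LCNF formula through a WCNF formula with one selector variable per label, and $R$ consists of the labels whose selectors are false. Even without a witness, Theorem~\ref{th:main} shows that if $\tau$ is a MaxSAT solution of $\sbve(\Phi,x)$, then $\tau$ or $\tau^x$ is a MaxSAT solution of $\Phi$. Choosing between the two, however, is NP-hard.

\begin{proposition}\label{pr:hard}
Suppose that a MaxSAT solution of any weighted LCNF formula $\Phi$ can be computed in polynomial time from $\Phi$, $x$ and any MaxSAT solution of $\sbve(\Phi,x)$, given without a witness. Then $\mathrm{P}=\mathrm{NP}$.
\end{proposition}
\begin{proof}
Deciding whether a graph $(V,E)$ has a vertex cover of size at most $k$ is NP-complete~\cite{Karp72}. Take the vertices as labels of weight $2$, add a label $b$ of weight $2k+1$, and let
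\[
\Phi=\{(x)^{\{u,v\}} \mid \{u,v\}\in E\}\cup\{(\neg x)^{\{b\}}\}.
\]
There are $|E|+1$ clauses and $|E|$ resolvents, so $\sbve$ eliminates $x$. The result contains no variables, and every assignment is a MaxSAT solution of it. For $\Phi$, the cheapest feasible pair with $x=1$ costs $2k+1$, while the cheapest with $x=0$ costs twice the size of a minimum vertex cover. Hence a MaxSAT solution of $\Phi$ has $x=0$ if and only if there is a vertex cover of size at most $k$.\qed
\end{proof}

\subsection{Clause elimination without monotonicity}

Theorem~1 of~\cite{BMM13} asserts Proposition~\ref{pr:mon} for all procedures that preserve the minimal unsatisfiable subformulas (MUSes), whether monotone or not. We do not prove that statement, and in that generality it would put integer factoring in polynomial time.

To see this, for composite $N$ let $G_N$ be a standard CNF encoding of ``$ab=N$ and $a,b>1$'', from which $N$ can be read off. Let $F_N=G_N\cup\{(p),(\neg p)\}$, with $p$ a new variable. Let $\e$ map each $F_N$ to its only MUS, $\{(p),(\neg p)\}$, and leave all other formulas unchanged. Then $\e$ preserves MUSes, and it runs in polynomial time because primality is in P~\cite{AKS04}. It changes no satisfiable formula, so $\alpha(G,\tau)=\tau$ reconstructs models. Now make $G_N$ hard, and give $(p)$ and $(\neg p)$ weight $1$. Every assignment is a MaxSAT solution of $\e(F_N)$, whereas every MaxSAT solution of $F_N$ yields a proper factor of $N$.

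\section{Conclusion}\label{s:conc}

Once the correction set is held fixed, the soundness of the three labelled operations comes down to two facts. Adding resolvents loses no feasible pair, and any pair gained by deleting clauses is repaired by one flip. Reconstruction in linear time and the preservation of MCSes both follow. For variable elimination, the correction set must be passed to the reconstruction procedure along with the assignment, unless $\mathrm{P}=\mathrm{NP}$.

\end{document}
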